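\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\real}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Quadrature of every order]{Quadrature of every order without curse of
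dimensionality for bounded-depth ReLU networks with one dense hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider ReLU networks on $[0,1]^d$ of fixed depth, with parameters from a fixed
finite set of rationals, in which all hidden layers but one have bounded fan-in
and fan-out. Using the recent subexponential algorithms for $\#3$-SAT, we show
that for every $\delta>0$ the integral and the Dirichlet energy of such a network
of width $w$ can be computed deterministically to error $\varepsilon$ at cost
$C_\delta(dw)^C\varepsilon^{-\delta}$. The exponent $C$ does not depend on
$\delta$, so every algebraic order of convergence is attained with one polynomial
dependence on the dimension. Conversely, this bound implies subexponential
counting. With two dense hidden layers, no order above one is possible unless
exhaustive search for CNF formulas of unbounded width can be improved exponentially.
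\end{abstract}
\maketitle

\section{Introduction}

A quadrature method for high-dimensional problems should have two properties. Its
error should decay quickly with the work $N$, and its cost should grow at most
polynomially with the dimension $d$. Sparse grids and quasi-Monte Carlo rules can
achieve both if the integrand has suitably weighted mixed
derivatives~\cite{BG,DKS}. A ReLU network has kinks in arbitrary directions and
lacks this regularity. Monte Carlo sampling still has the second property, but
only with order $1/2$.

Integrals of networks and of their gradients appear whenever a network is inserted
into a variational formulation, as in the deep Ritz method~\cite{EYu}. Since the
weights are known, an algorithm is not confined to point values. This is used for
exact integration~\cite{Exact}, for certified adaptive bounds~\cite{GMP}, and for
cumulant propagation in wide random networks~\cite{Wu}.

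Feischl, Gr\"a\ss le, and Zehetgruber~\cite{FGZ25} derived barriers to high
convergence rates from the Strong Exponential Time Hypothesis, already for
sparsely connected networks with three hidden layers. Recent preprints refute this
hypothesis by counting the solutions of $k$-CNF formulas in subexponential
time~\cite{OpenAI,Claude,Gaspers}. The same authors~\cite{FGZ26} then encoded a
tensor midpoint sum as one counting problem. For every network $\Phi$ with
rational parameters and all large $N$, they obtain the error
$N^{-c_\Phi\sqrt{\log_2\log_2N}}$. However, $c_\Phi$ is inversely proportional to
the size of $\Phi$. The guaranteed order therefore exceeds $1/2$ only when $N$ is
doubly exponential in that size. This leaves open whether high order and
polynomial cost in the dimension can be had together.

In this work, we show that they can, for networks of fixed depth with parameters
in a fixed finite subset of $\Q$ and with bounded fan-in and fan-out in all hidden
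layers but one. Given subexponential counting, we obtain for every $\alpha\geq1$ a
deterministic method with
\begin{align}\label{eq:intro}
  \text{error}\leq\Bigl(\frac{C_\alpha(dw)^C}{N}\Bigr)^{\alpha}
  \qquad\text{for all }N\geq C_\alpha(dw)^C,
\end{align}
where $w$ is the width and $C$ is independent of $\alpha$. The result also covers
$L^2$ and $H^1$ inner products. It allows several dense layers if they follow a
layer of bounded width, as in convolutional networks with a fixed number of
channels and global pooling. We know of no earlier method for these classes that
has order above $1/2$ at polynomial cost. The constants $C_\alpha$ are enormous,
and we make no claim of practical efficiency.

A formula that encodes the whole network has at least $d$ variables, and even
$2^{o(d)}$ operations are too many for~\eqref{eq:intro}. We need formulas of size
$\cO(\log(1/\varepsilon))$, however large the network is, and we reach them in
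three steps. Smoothing and extrapolation reduce the problem to oscillatory
integrals with sparse phases. Such an integral is either negligible, or all but
$\cO(\log(1/\varepsilon))$ of its variables can be integrated out by a convergent
expansion. Finally, a stopping rule over dyadic grids replaces each remaining real
variable by a bounded number of bits while keeping exponential accuracy.

The second step is closest to work of Coudron et al.~\cite{CGNRT}, who build
on~\cite{BGL} and estimate output probabilities of shallow quantum circuits at
cost $\poly(n,1/\varepsilon)$. The splitting into few heavy and many light sites
and the first identity in~\eqref{eq:rooted} follow their scheme. The treatment of
the light sites uses Dobrushin's induction~\cite{Dobrushin} and the truncated
logarithms of Barvinok and of Patel and Regts~\cite{PR}; see~\cite{Barvinok26} for
integrals in this perturbative regime. To make the exponent of $1/\varepsilon$
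arbitrarily small, we add the bound~\eqref{eq:mass}, which is uniform in the
threshold between heavy and light, and we pass all short interactions to the model
counter.

Section~\ref{sec:osc} treats oscillatory integrals, Section~\ref{sec:quad}
proves~\eqref{eq:intro}, and Section~\ref{sec:sharp} examines how far the
assumptions are needed.

\section{Oscillatory integrals via \texorpdfstring{$\#\mathrm{SAT}$}{\#SAT}}
\label{sec:osc}

All algorithms are deterministic, and cost is measured in bit operations. We use
only one fact about model counting.
\begin{itemize}
\item[(SC)] For every $\delta>0$, the satisfying assignments of a $3$-CNF formula
with at most $n$ variables and at most $n$ clauses can be counted at cost
$\cO_\delta(2^{\delta n})$.
\end{itemize}
This follows from~\cite[Theorem~1.1]{OpenAI} and also
from~\cite[Corollary~2]{Gaspers}. We keep it as an explicit assumption, because it
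turns out to be equivalent to our main result.

Boolean circuits have fan-in at most two, and inputs count as gates. For a circuit
with $m$ gates, let $\cZ\subset\{0,1\}^m$ be the set of vectors of gate values on
accepted inputs. By the Tseytin encoding~\cite{Tseitin}, (SC) computes $|\cZ|$ at
cost $\cO_\delta(2^{\delta m})$ for every $\delta>0$.

Write $\ee(t):=\exp(2\pi it)$. Integrals without a domain are over $[0,1]^d$. Fix
an integer $\kappa\geq2$. Continuous functions $g_1,\ldots,g_n:[0,1]^d\to\R$ form
a \emph{$\kappa$-sparse family} if
\begin{itemize}
\item $g_j$ depends only on a set $X_j$ of at most $\kappa$ variables, and each
variable lies in at most $\kappa$ of the sets $X_j$;
\item $g_j$ is affine on each cell of an arrangement of at most $\kappa$
hyperplanes in the variables $X_j$.
\end{itemize}
The hyperplanes and the affine pieces are given by rational coefficients, and
$B\geq n+d$ bounds the total encoding length. In this section, $C$ denotes
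constants that depend only on $\kappa$ and may change from line to line. The same
holds for $\cO(\cdot)$ without subscript and for $\poly(\cdot)$. Complex constants
are supplied by routines which return $b$ digits at cost $\poly(B,b)$.

A cube \emph{cuts} $j$ if its interior meets one of the hyperplanes of $g_j$. On
the uniform grid of mesh $1/M$,
\begin{align}\label{eq:cut}
  \text{the cubes that cut $j$ have total volume at most }\kappa^2/M.
\end{align}
Indeed, solve the equation of a hyperplane for the variable whose coefficient has
the largest modulus. Once the grid intervals of the other variables are fixed, this
variable ranges over an interval of length at most $(\kappa-1)/M$, which meets at
most $\kappa$ open grid intervals. We also note that greedy coloring splits the
indices $j$ into $\kappa^2$ \emph{classes}, within each of which the sets $X_j$
are disjoint.

The first lemma is the face recursion of Lasserre~\cite{Lasserre} and
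Barvinok~\cite{Barvinok93}.

\begin{lemma}\label{lem:direct}
For a $\kappa$-sparse family $g_1,\ldots,g_n$, the integral of $\ee(\sum_jg_j)$
over a rational box in $[0,1]^d$ can be computed to $b$ digits at cost
$2^{\cO(n)}\poly(B,b)$. Here $B$ includes the encoding of the box.
\end{lemma}
\begin{proof}
At most $\kappa n$ variables matter. The hyperplanes split the box into at most
$2^{\kappa n}$ polytopes, on each of which the phase $g$ is affine. Each polytope
has $\cO(n)$ defining inequalities and hence $2^{\cO(n)}$ faces, which we find by
linear programming. Parametrize a face of dimension $k\geq1$ by $k$ of the
coordinates. If $g$ has a slope $\gamma_a\neq0$ in these coordinates, then
$\ee(g)=\partial_a\ee(g)/(2\pi i\gamma_a)$. Otherwise
$\ee(g)=\operatorname{div}(x\,\ee(g))/k$. In both cases the divergence theorem
writes the integral over the face as a linear combination of the integrals over
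its facets. The coefficients are rationals of polynomial length, possibly divided
by $2\pi i$. We evaluate each face once, in order of dimension. The recursion has
depth at most $\kappa n$, so polynomial working precision suffices.
\end{proof}

Weighted counting can be done directly~\cite[Theorem~1]{Gaspers}. We include a
short reduction in order to rely on (SC) alone.

\begin{lemma}\label{lem:weighted}
Assume \textup{(SC)} and let $\delta>0$. Given a circuit with $m$ gates and
complex numbers $|c_j|\leq\kappa$, the sum $\sum_{z\in\cZ}\prod_{j:z_j=1}c_j$ can
be computed to error $e^{-m}$ at cost $\cO_\delta(2^{\delta m})\poly(B)$.
\end{lemma}
\begin{proof}
Round the $c_j$ to $b=\cO(m)$ binary digits, which changes the sum by at most
$e^{-m}$. After multiplication by $2^{bm}$, the sum becomes
$\sum_{z\in\cZ}\prod_jn_{j,z_j}$ with Gaussian integers $n_{j,0}$ and $n_{j,1}$.
It has $\cO(m^2)$ bits. By the Chinese remainder theorem, it suffices to compute
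it modulo the primes $q\equiv3\pmod4$ with $q=\cO(m^2)$.

The ring $\Z[i]/q\Z[i]$ is a field. Reject $z$ if some factor $n_{j,z_j}$ vanishes
in it. Write the nonzero factors as powers $\xi^{k_{j,v}}$ of a generator $\xi$,
with $0\leq k_{j,v}<q^2$. For each of the polynomially many integers $K<mq^2$, we
have to count the remaining $z$ with $\sum_jk_{j,z_j}=K$.

This equation can be tested with $\cO(m)$ gates. The exponents have $\cO(1)$
digits in base $\lceil\sqrt m\,\rceil+1$. For each digit position and each digit
value, count the pairs $(j,v)$ that have this digit and satisfy $z_j=v$. Counting
the ones among $s$ wires takes $\cO(s)$ gates, so all these counters together take
$\cO(m)$ gates. There are $\cO(\sqrt m)$ of them, and their weighted sum takes
$\cO(\sqrt m\log^2(2m))$ further gates. Now apply (SC).
\end{proof}

The next lemma adds real variables. A fixed grid would need about $m$ bits per
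variable to reach the error $e^{-m}$. We use a bounded number.

\begin{lemma}\label{lem:core}
Assume \textup{(SC)} and let $\delta>0$. Given a circuit with $m$ gates, a
$\kappa$-sparse family $g_1,\ldots,g_m$, and complex numbers $|c_j|\leq\kappa$,
the quantity
\begin{align}\label{eq:core}
  \int\sum_{z\in\cZ}\ \prod_{j:z_j=1}c_j\,\ee(g_j(x))\,dx
\end{align}
can be computed to error $e^{-m}$ at cost $\cO_\delta(2^{\delta m})\poly(B)$.
\end{lemma}
\begin{proof}
After removing unused variables, we have $d\leq\kappa m$.

\emph{A stopping rule for the mesh size.}
Let $\tau_j(x)$ be the number of levels $\ell\geq1$ at which the dyadic cube of
side $2^{-\ell}$ containing $x$ cuts $j$. If a cube cuts $j$, so does its parent.
Hence~\eqref{eq:cut} gives $\vol\{\tau_j\geq\ell\}\leq\kappa^22^{-\ell}$ and
$\int2^{\tau_j/2}\leq C$. The function $\tau_j$ depends only on the variables
$X_j$. H\"older's inequality over the $\kappa^2$ classes and independence within
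each class yield
\[
  \int2^{\sum_j\tau_j/(2\kappa^2)}\,dx
  \leq\prod_j\Bigl(\int2^{\tau_j/2}\,dx\Bigr)^{1/\kappa^2}\leq C^m.
\]
The integrand in~\eqref{eq:core} is bounded by $(2\kappa)^m$. For a suitable
$C_1=C_1(\kappa)$, any subset of $\{\sum_j\tau_j>C_1m\}$ therefore contributes at
most $e^{-m}/2$.

Let $N_\ell(x)$ be the number of indices cut at level $\ell$, so that
$\sum_\ell N_\ell=\sum_j\tau_j$. Fix a rational $\gamma\in(0,1/2)$ and choose
$\ell_*$ with $\gamma\sum_{\ell\leq\ell_*}1/\ell>C_1$. If
$\sum_j\tau_j(x)\leq C_1m$, then some $\ell\leq\ell_*$ satisfies
\begin{align}\label{eq:stop}
  \ell\,N_\ell(x)\leq\gamma m.
\end{align}
Let $\Omega_\ell$ be the set of $x$ for which $\ell$ is the first level
with~\eqref{eq:stop}. It is a union of cubes of level $\ell$. It suffices to
integrate over the disjoint sets $\Omega_1,\ldots,\Omega_{\ell_*}$.

\emph{Factorization on a cube.}
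Fix $\ell\leq\ell_*$ and a set $T$ of at most $\gamma m/\ell$ indices, and put
$X_T:=\bigcup_{j\in T}X_j$. Index the cubes of level $\ell$ by
$u\in\{0,\ldots,2^\ell-1\}^d$, and consider a cube that cuts exactly the indices
in $T$. For $j\notin T$, the function $g_j$ is affine on this cube, with
coefficients determined by $(u_a)_{a\in X_j}$. Thus
\[
  \sum_{j\notin T}z_jg_j(x)=\sum_{j\notin T}z_j\beta_j+\sum_a\Gamma_ax_a,
\]
where each $\beta_j$ and each $\Gamma_a$ depends on $\cO(\ell)$ bits of $(z,u)$.
The integral of the term $z$ over the cube equals
\begin{align}\label{eq:factor}
  \prod_{j:z_j=1}c_j\prod_{j\notin T}\ee(z_j\beta_j)
  \prod_{a\notin X_T}\int\ee(\Gamma_ax_a)\,dx_a
  \cdot\int\ee\Bigl(\sum_{j\in T}z_jg_j+\sum_{a\in X_T}\Gamma_ax_a\Bigr)dx_{X_T},
\end{align}
where each variable ranges over its grid interval. The last integral depends only
on a fixed set of $\cO(\ell|T|)=\cO(\gamma m)$ bits of $(z,u)$. We enumerate the
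values of these bits and compute that integral by Lemma~\ref{lem:direct}, at cost
$2^{\cO(\gamma m)}\poly(B,m)$.

\emph{Summation over the cubes.}
It remains to sum the other factors in~\eqref{eq:factor} over those $(z,u)$ for
which $z\in\cZ$, the cube lies in $\Omega_\ell$ and cuts exactly $T$, and the
enumerated bits have their prescribed values. These conditions are tested by
$\cO_\gamma(m)$ gates, including counters for $N_1,\ldots,N_\ell$. Each factor
depends on $\cO_\gamma(1)$ bits. We give it one gate for each pattern of these
bits, weighted by the corresponding value. Lemma~\ref{lem:weighted} now applies to
a circuit with $\cO_\gamma(m)$ gates. With a sufficiently small exponent in that
lemma, one call costs $\cO_\gamma(2^{\gamma m})\poly(B)$.

The choices of $\ell$, $T$, and the enumerated bits require
$\cO_\gamma(2^{C\gamma\log(1/\gamma)m})$ calls. Padding the circuits by a constant
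factor makes their total error smaller than $e^{-m}/4$. Finally, choose $\gamma$
small in terms of $\delta$.
\end{proof}

We can now remove the subexponential dependence on the size of the family.

\begin{theorem}\label{thm:osc}
Assume \textup{(SC)}. There is $C=C(\kappa)$ such that the following holds for
every $\delta>0$. Let $G=\sum_jg_j$ for a $\kappa$-sparse family whose slopes have
modulus at most $\Lambda\geq1$, and let $\varepsilon\in(0,1]$. Then
$\int\ee(G)\,dx$ can be computed to error $\varepsilon$ at cost
$\cO_\delta\bigl((B\Lambda)^C\varepsilon^{-\delta}\bigr)$.
\end{theorem}
\begin{proof}
Put $\lambda:=2+\lceil\log(1/\varepsilon)\rceil$ and $D:=\kappa^4$. Let $t\geq2D$
be an integer, to be chosen in terms of $\delta$. No constant $C$ below depends
on $t$.

\emph{The dependency graph.}
We call the indices $a\in\{1,\ldots,d\}$ sites. Let $Y_a$ consist of $a$ and all
variables that share a set $X_j$ with $a$. Then $|Y_a|\leq\kappa^2$, and
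$b\in Y_a$ if and only if $a\in Y_b$. Join distinct sites $a,b$ if
$Y_a\cap Y_b\neq\emptyset$. The closed neighborhood $N[A]$ of a set $A$ has at
most $D|A|$ elements. Fix a proper coloring with $D$ colors.

Given a set $R$, there are at most $2^{Ds}$ sets $A\supset R$ of size $s$ all of
whose components meet $R$, because a breadth-first search from $R$ identifies $A$
by at most $Ds$ binary questions. In particular, at most $2^{Ds}$ connected sets of
size $s$ contain a given site. The search also lists these sets.

\emph{Either the integral is negligible or most factors are close to one.}
Let $\mu_a:=\int_0^1\ee(G)\,dx_a$ and $\iota_a:=1-\int|\mu_a|^2$. The function
$|\mu_a|$ depends only on the variables $Y_a\setminus\{a\}$. If $I$ is a color
class, no $g_j$ involves two variables of $I$. Hence
$|\int\ee(G)\,dx_I|=\prod_{a\in I}|\mu_a|$, and these factors are independent. For
the class with the largest sum of the $\iota_a$, we obtain
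\begin{align}\label{eq:decay}
  \Bigl|\int\ee(G)\,dx\Bigr|\leq\prod_{a\in I}(1-\iota_a)^{1/2}
  \leq\exp\Bigl(-\frac1{2D}\sum_{a=1}^d\iota_a\Bigr).
\end{align}
For an anchor $y\in[0,1]^d$, define
\[
  f_a(x):=\ee\bigl(G(x_1,\ldots,x_a,y_{a+1},\ldots,y_d)
                 -G(x_1,\ldots,x_{a-1},y_a,\ldots,y_d)\bigr).
\]
Then $\ee(G(x))=\ee(G(y))\prod_af_a(x)$. The factor $f_a$ involves only the
coordinates of $x$ and $y$ in $Y_a$. For rational $y$, the phases of the $f_a$
form a $2\kappa^2$-sparse family. Moreover, $\iint f_a\,dx\,dy=1-\iota_a$, so the
mean of $\|f_a-1\|_{L^2}^2$ over $y$ is $2\iota_a$.

The sites of $Y_a$ have distinct colors. This mean is therefore unchanged if we
use the same uniformly distributed value of $y_b$ for all sites $b$ of one color.
As a function of these $D$ values, $\sum_a\|f_a-1\|_{L^2}^2$ has Lipschitz
constant $\cO(d\Lambda)$. A search over $\cO((d\Lambda)^D)$ grid points with
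Lemma~\ref{lem:direct} finds a rational anchor for which the sum is at most
$2\sum_a\iota_a+1$. Fix this anchor and compute rationals $v_a$ with
$0\leq v_a-\|f_a-1\|_{L^2}^2\leq1/d$. If $\sum_av_a>4D\lambda+2$,
then~\eqref{eq:decay} is at most $e^{-\lambda}$, and we return zero. From now on,
\begin{align}\label{eq:budget}
  \sum_av_a\leq C\lambda.
\end{align}

\emph{An expansion of small total mass.}
Set $c_a:=\int f_a$ if $v_a\leq1/4$ and $c_a:=1$ otherwise. Then
$1/2\leq|c_a|\leq1$, and $u_a:=f_a/c_a-1$ satisfies
\[
  |u_a|\leq3,\qquad\|u_a\|_{L^2}^2\leq4v_a,\qquad\Bigl|\int u_a\Bigr|\leq2v_a.
\]
For the last bound, note that the integral vanishes if $v_a\leq1/4$ and is at most
$\sqrt{v_a}\leq2v_a$ otherwise. Define
\[
  \omega(A):=\int\prod_{a\in A}u_a\,dx,\qquad
  Z(F):=\sum_{A\subset F}\omega(A),\qquad Z:=Z(\{1,\ldots,d\}).
\]
Since $\int\ee(G)=\ee(G(y))\,Z\prod_ac_a$, it suffices to compute $Z$ to error
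$4e^{-\lambda}$. The weight $\omega$ is multiplicative over the components of $A$.
With $\theta_a:=3v_a^{1/D}\geq\|u_a\|_{L^D}$, we have for $A\neq\emptyset$
\begin{align}\label{eq:weights}
  |\omega(A)|\leq\prod_{a\in A}\min\{3,\theta_a\},\qquad
  |\omega(A)|\leq3^{|A|}\sum_{a\in A}v_a.
\end{align}
The first estimate is H\"older's inequality over the color classes. The second is
the bound on $\int u_a$ if $|A|=1$, and the Cauchy--Schwarz inequality for two of
the factors otherwise.

Put $\eta_0:=8^{-D}/48$ and $\eta:=2^{-t}\eta_0$. Call $a$ \emph{heavy} if
$\theta_a>\eta$ and \emph{light} otherwise. Let $H$ and $U$ be the sets of heavy
and light sites, and let $H_0:=\{a:\theta_a>\eta_0\}$. By~\eqref{eq:budget},
\[
  |H_0|\leq C\lambda,\qquad|H|\leq C2^{Dt}\lambda.
\]
A nonempty connected subset of $U$ is \emph{long} if it has more than $t$ sites,
and \emph{short} otherwise. Let $\ell(A)$ be the total size of the long components
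of $A\cap U$. We claim that
\begin{align}\label{eq:mass}
  \sum_{A\subset\{1,\ldots,d\}}|\omega(A)|\,e^{D|A|}\,2^{t\ell(A)/2}\leq e^{C\lambda}.
\end{align}
It is essential that the right-hand side does not grow with $t$, although the
bound on $|H|$ does.

The summand is multiplicative over components. We first sum over the sets $A$ all
of whose components meet $H_0$. At most $2^{|H_0|}2^{D(|H_0|+s)}$ of them have $s$
sites outside $H_0$. By~\eqref{eq:weights} and $2^{t/2}\eta\leq\eta_0$, each
contributes at most $(3e^D)^{|H_0|}(e^D\eta_0)^s$. Since $(2e)^D\eta_0\leq1/2$,
the total is at most $e^{C\lambda}$.

The other components multiply this by at most $e^\Sigma$, where $\Sigma$ is the
sum in~\eqref{eq:mass} restricted to nonempty connected sets $P$ disjoint from
$H_0$. If $|P|\leq D$, then $\ell(P)=0$, and the second estimate
in~\eqref{eq:weights} bounds the contribution of all such sets by $C\sum_av_a$. If
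$|P|>D$, let $a\in P$ maximize $\theta_a$, and set aside any $D$ sites of $P$.
They contribute at most $\theta_a^D=3^Dv_a$ to the first estimate. Either
$\ell(P)=0$ or $\ell(P)>2D$, so at least $\ell(P)/2$ of the other sites are light.
Consequently,
\[
  |\omega(P)|\,2^{t\ell(P)/2}\leq3^Dv_a\,\eta_0^{|P|-D}.
\]
Multiply by $e^{D|P|}$ and sum over $P\ni a$ and over $a$. This gives
$\Sigma\leq C\sum_av_a\leq C\lambda$ and proves~\eqref{eq:mass}. In particular,
$|Z(F)|\leq e^{C\lambda}$ for every $F$.

\emph{Integrating out the light sites.}
Let $\eta_1:=4^{-D}/3$. For $F\subset U$ and complex numbers
$|z_a|\leq\eta_1/\eta$, define $Z_z(F)$ like $Z(F)$, but with the weights
$\omega_z(A):=\omega(A)\prod_{a\in A}z_a$. These satisfy
$|\omega_z(A)|\leq\eta_1^{|A|}$. We show by induction on $|F|$ that $Z_z(F)\neq0$
and
\begin{align}\label{eq:ratio}
  \Bigl|\frac{Z_z(F)}{Z_z(F\setminus\{a\})}-1\Bigr|\leq\frac12
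  \qquad\text{for }a\in F.
\end{align}
Sorting by the component of $a$ gives
\[
  Z_z(F)=Z_z(F\setminus\{a\})+
  \sum_{\substack{a\in P\subset F\\P\text{ connected}}}\omega_z(P)\,Z_z(F\setminus N[P]).
\]
By the induction hypothesis,
$|Z_z(F\setminus N[P])|\leq2^{D|P|}|Z_z(F\setminus\{a\})|$. The left-hand side
of~\eqref{eq:ratio} is thus at most $\sum_{s\geq1}(4^D\eta_1)^s=1/2$.

Adding the principal logarithms of consecutive ratios yields the holomorphic
branch of $\log Z_z(F)$ that vanishes at $z=0$, and $|\log Z_z(F)|\leq|F|$. For
$\emptyset\neq P\subset U$, put
\[
  \varphi_z(P):=\sum_{F\subset P}(-1)^{|P\setminus F|}\log Z_z(F).
\]
This function is bounded by $4^{|P|}$. It is zero if $P$ is disconnected, since
$\log Z_z$ is additive over nonadjacent sets. It also vanishes whenever $z_a=0$
for some $a\in P$. We apply the Schwarz lemma in each variable and evaluate at
$z=(1,\ldots,1)$. With $\psi_P:=e^{-\varphi(P)}-1$, this gives
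\begin{align}\label{eq:cluster}
  |\varphi(P)|\leq(4\eta/\eta_1)^{|P|}=2^{-(t+D+2)|P|},\qquad
  |\psi_P|\leq2^{-(t+D+1)|P|}.
\end{align}
From now on, $P$ ranges over nonempty connected subsets of $U$. M\"obius inversion
gives $\log Z(F)=\sum_{P\subset F}\varphi(P)$ for $F\subset U$.

By Lemma~\ref{lem:direct} and~\eqref{eq:ratio}, we can compute $\varphi(P)$ to $b$
digits at cost $2^{\cO(|P|)}\poly(B\Lambda,b)$. The sets with $|P|>s$ contribute
at most $d2^{-ts}$ to $\log Z(U)$. Taking $s=\lceil C(\lambda+\log d)/t\rceil$, we
obtain $Z(U)$ with relative error at most $e^{-\lambda}/(1+|Z|)$, at cost
$e^{C\lambda/t}\poly(B\Lambda,\lambda)$.

\emph{Removing long connections.}
Call $A$ \emph{rooted} if each of its components meets $H$. Equivalently, each
component of $A\cap U$ is adjacent to $A\cap H$. Every set of sites splits
uniquely into a rooted set $A$ and a subset of $U\setminus N[A]$. Therefore
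\begin{align}\label{eq:rooted}
  Z=\sum_{A\text{ rooted}}\omega(A)\,Z(U\setminus N[A])
   =Z(U)\sum_{A\text{ rooted}}\omega(A)\prod_{P\cap N[A]\neq\emptyset}(1+\psi_P).
\end{align}
Expand the product over the long sets $P$ only. The resulting terms are indexed by
pairs $(A,\cP)$, where $\cP$ is a family of long sets that meet $N[A]$. Define the
\emph{length} of a term as $\ell(A)+\sum_{P\in\cP}|P|$. By~\eqref{eq:cluster},
\[
  \prod_{P\cap N[A]\neq\emptyset}\bigl(1+2^{t|P|}|\psi_P|\bigr)
  \leq\exp\Bigl(|N[A]|\sum_{s\geq1}2^{-s}\Bigr)\leq e^{D|A|}.
\]
Together with~\eqref{eq:mass} and $|Z(U)|\leq e^{C\lambda}$, this shows that the
terms of length greater than $k$ contribute at most $e^{C\lambda}2^{-tk/2}$ to
$Z$. We choose $k:=\lceil C_2\lambda/t\rceil$, with $C_2=C_2(\kappa)\geq1$ so
large that this is at most $e^{-\lambda}$, and discard them.

Group the remaining terms by $\cP$ and by the long components of $A\cap U$. Within
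a group, $A$ is contained in the set $V$ that consists of these components and all
sites within distance $t$ of $H$. We have
\[
  |N[V]|\leq D^{t+1}|H|+Dk\leq M:=\lceil e^{Ct}\lambda\rceil.
\]
A group is specified by at most $k':=\lceil k/t\rceil\geq\lambda/t^2$ long sets of
total size at most $k$. Each long component has a root in $N[H]$. Once these
components are chosen, each member of $\cP$ has a root in $N[V]$. Choosing the two
multisets of roots, the sizes, and the sets themselves, we can list at most
\begin{align}\label{eq:groups}
  \binom{M+k'}{k'}^2\,2^{k}\,2^{Dk}\leq e^{Ctk'}2^{(D+1)k}\leq e^{C(\lambda/t+t)}
\end{align}
candidates that include all groups.

\emph{Reduction to model counting.}
Up to the factor $Z(U)\prod_{P\in\cP}\psi_P$, the sum over one group is
\begin{align}\label{eq:group}
  \int\sum_A\ \prod_{a\in A}\Bigl(\frac{f_a}{c_a}-1\Bigr)
  \prod_{\substack{P\text{ short}\\P\cap N[A]\neq\emptyset}}(1+\psi_P)\,dx.
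\end{align}
Here $A\subset V$ must be rooted and have the prescribed long components, and
$N[A]$ must meet every member of $\cP$. The conditions on the prescribed long sets
are tested by $\cO(k)$ gates. For every other site $a\in A\cap U$, we test that
its component in $A\cap U$ is short and adjacent to $A\cap H$. This involves only
the sites within distance $t$ of $a$.

For each $a\in V$, use two input bits that are not both one. They select the term
$f_a/c_a$, the term $-1$, or, if both are zero, the case $a\notin A$. For each
short $P$ that meets $N[V]$, add a gate of weight $1+\psi_P$ which tests whether
$P$ meets $N[A]$. All other gates have weight one and phase zero.
Then~\eqref{eq:group} has the form~\eqref{eq:core}, with $m=\cO_t(\lambda)$ gates
and a $2\kappa^2$-sparse family.

We pad the circuit to $m\geq C(\lambda+t)$ gates. The errors $e^{-m}$ of all
groups, multiplied by $|Z(U)|$, then add up to at most $e^{-\lambda}$.
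Lemma~\ref{lem:core}, with an exponent that is sufficiently small in terms of $t$,
evaluates one group at cost $\cO_t(e^{\lambda/t})\poly(B\Lambda)$.
By~\eqref{eq:groups}, the total cost is
$\cO_t(e^{C\lambda/t})\poly(B\Lambda,\lambda)$. It remains to choose
$t\geq2C/\delta$.
\end{proof}

\section{Deterministic quadrature of every order}\label{sec:quad}

A dense layer applies a nonsmooth function to sums of many members of a sparse
family. A direct Fourier expansion of that function would need frequencies up to a
fixed power of $1/\varepsilon$. We smooth it on a much coarser scale instead and
remove the smoothing by extrapolation. This is where the arithmetic of the
parameters enters.

\begin{lemma}\label{lem:volume}
Assume \textup{(SC)}. There is $C=C(\kappa)$ such that the following holds for
every $\delta\in(0,1]$. Let $g_1,\ldots,g_n$ be a $\kappa$-sparse family whose
hyperplanes and affine pieces have integer coefficients of modulus at most
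$K\geq1$. Let $S_i=s_{i0}+\sum_js_{ij}g_j$, $i=1,\ldots,\kappa$, with integers
$s_{ij}$ of modulus at most $R\geq1$. Then
\[
  V:=\vol\{x\in[0,1]^d:S_1(x)>0,\ldots,S_\kappa(x)>0\}
\]
can be computed to error $\varepsilon\in(0,1]$ at cost
$\cO_\delta\bigl(K^{C/\delta}(dnR)^C\varepsilon^{-\delta}\bigr)$.
\end{lemma}
\begin{proof}
The integer $\Xi:=R(1+n(\kappa+1)K)$ bounds the values and the slopes of the
$S_i$. Put $J:=\lceil\log_2(4/\varepsilon)\rceil$. Let
$\zeta_1,\ldots,\zeta_\kappa$ be independent, each the average of $J$ independent
uniform variables on $[0,1]$, and define
\[
  V(\tau):=\mathbb E\vol\{x:S_i(x)>\tau\zeta_i\text{ for all }i\}.
\]
By monotone convergence, $V(\tau)\to V(0)=V$ as $\tau\downarrow0$.

\emph{The smoothed volume is almost a polynomial.}
Set
\[
  k:=\lceil1/\delta\rceil,\qquad M:=n\kappa^24^{\lceil J/k\rceil},\qquad
  \tau_0:=\frac1{(\kappa^3k+\kappa)!\,K^{\kappa^3k}(M\Xi)^\kappa}.
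\]
We use the grid of mesh $1/M$, but only in the analysis. If a cube cuts at least
$\kappa^2k$ indices, then it cuts $k$ indices of one class. By independence
and~\eqref{eq:cut}, these \emph{exceptional} cubes have total volume at most
$(n\kappa^2/M)^k\leq4^{-J}$.

Parametrize any other cube by $x=(u+y)/M$, with $u\in\Z^d$ and $y\in[0,1]^d$. At
most $\kappa^3k$ hyperplanes meet its interior. Their equations in $y$ are
integral, with slopes bounded by $K$. On a closed cell $P$ of this arrangement, we
have $MS_i=\gamma_i\cdot y+\beta_i$ with $\gamma_i\in\Z^d$, $\beta_i\in\Z$, and
$\|\gamma_i\|_\infty\leq\Xi$. For fixed $\zeta\in(0,1]^\kappa$, consider the
polytope
\[
  Q:=\{(y,\tau):y\in P,\ 0\leq\tau\leq\tau_0,\
        \gamma_i\cdot y+\beta_i\geq M\tau\zeta_i\text{ for all }i\}.
\]
Suppose that $Q$ has a vertex with $0<\tau<\tau_0$, and substitute those
coordinates $y_a$ of the vertex that equal $0$ or $1$. The other coordinates and
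$\tau$ solve a nonsingular square system. It consists of at most $\kappa^3k$
hyperplane equations and at most $\kappa$ of the equations
$\gamma_i\cdot y+\beta_i=M\tau\zeta_i$. Its determinant has modulus at most
$1/\tau_0$. The right-hand side and all columns except that of $\tau$ are
integral. By Cramer's rule, $\tau$ is a nonzero integer divided by the
determinant. Hence $\tau\geq\tau_0$, a contradiction.

Thus $Q$ is the convex hull of its sections $Q_0$ and $Q_{\tau_0}$ at heights $0$
and $\tau_0$. Its section at $\tau\in(0,\tau_0)$ is the Minkowski sum
$(1-\tau/\tau_0)Q_0+(\tau/\tau_0)Q_{\tau_0}$, which is empty if one summand is. By
Minkowski's theorem on mixed volumes, the volume of this section is a polynomial
in $\tau$ of degree at most $d$. Making the inequalities for the $S_i$ strict does
not change the volume. This is clear if $\gamma_i\neq0$. Otherwise $S_i$ is an
integer constant on $P$ and differs from $\tau\zeta_i\in(0,1)$.

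Sum over all cells of all nonexceptional cubes and average over $\zeta$. We obtain
a polynomial $q$ of degree at most $d$ with
\begin{align}\label{eq:poly}
  0\leq q(\tau)\leq1,\qquad|V(\tau)-q(\tau)|\leq4^{-J}
  \qquad\text{for }0\leq\tau<\tau_0.
\end{align}
The case $\tau=0$ follows by taking the limit.

\emph{Extrapolation.}
Markov's inequality for polynomials gives $|q^{(J)}|\leq(2d^2/\tau_0)^J$ on
$[0,\tau_0]$. With $h:=\tau_0/(4d^2J)$, it follows that
\[
  \Bigl|\sum_{j=0}^J(-1)^j\binom Jjq(jh)\Bigr|\leq(2d^2h/\tau_0)^J\leq2^{-J}.
\]
If $\widetilde V_j$ approximates $V(jh)$ to error $4^{-J}$, then~\eqref{eq:poly}
yields
\[
  \Bigl|V-\sum_{j=1}^J(-1)^{j+1}\binom Jj\widetilde V_j\Bigr|
  \leq4^{-J}+2^{-J}+2\cdot2^J4^{-J}\leq\varepsilon.
\]

\emph{Fourier expansion.}
Let $h\leq\tau\leq Jh$ and $T:=2\Xi+4$. We have $V(\tau)=\int\prod_iF(S_i(x))\,dx$
with $F(s):=\mathbb P(s-\tau\zeta_1>0)$. On $[-\Xi-1,\Xi]$, the function
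$\one[s>0]$ agrees with a $T$-periodic square wave. Convolving its Fourier series
with the density of $\tau\zeta_1$ gives
\[
  F(s)=\frac12+\sum_{\nu\text{ odd}}a_\nu\,\ee(\nu s/T),\qquad
  a_\nu:=\frac1{\pi i\nu}\Bigl(\int_0^1\ee\Bigl(-\frac{\nu\tau\xi}{JT}\Bigr)d\xi\Bigr)^J,
\]
for all $|s|\leq\Xi$. Since $|a_\nu|\leq(JT/h)^J|\nu|^{-J-1}$, the terms with
$|\nu|>\nu_0$ sum to at most $2(JT/(h\nu_0))^J$. For $\nu_0:=\lceil CJT/h\rceil$,
truncating all $\kappa$ series therefore changes $V(\tau)$ by at most $4^{-J}/2$.

What remains is a combination of at most $(2\nu_0+1)^\kappa$ integrals
$\int\ee(\sum_i\nu_iS_i/T)\,dx$, with coefficients of modulus at most one. Up to a
constant, each phase is the sum of a $\kappa$-sparse family with slopes at most
$\kappa\nu_0RK$. We compute each integral to error $4^{-J-1}(2\nu_0+1)^{-\kappa}$
by Theorem~\ref{thm:osc}. Since
$\nu_0=\cO_\delta(K^{C/\delta}(dnR)^C\varepsilon^{-C\delta})$, the total cost
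obeys a bound of the same form. Replacing $\delta$ by $\delta/C$ concludes the
proof.
\end{proof}

Let $\sigma(s):=\max\{s,0\}$. A ReLU network $\Phi$ of depth $L$, input dimension
$d$, and width at most $w$ has the realization
\[
  \real_\Phi(x)=\bW_L\sigma\bigl(\cdots\sigma(\bW_1x+\bb_1)\cdots\bigr)+\bb_L\in\R.
\]
We write $\Phi\in\nn(L,r)$ if there is a hidden layer $\ell\in\{1,\ldots,L-1\}$
such that
\begin{itemize}
\item[(A1)] $\bW_1,\ldots,\bW_{\ell-1}$ have at most $r$ nonzero entries in each
row and each column;
\item[(A2)] each hidden neuron behind layer $\ell$ is connected, by paths of
nonzero weights, to at most $r$ neurons of layer $\ell$.
\end{itemize}
The matrices $\bW_\ell$ and $\bW_L$ are unrestricted. If all hidden layers but one
have at most $\Delta$ nonzero weights per row and column, then
$\Phi\in\nn(L,\Delta^L)$. Condition (A2) also holds if layer $\ell$ has at most
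$r$ neurons, and then all later layers may be dense.

The parameters of each layer are given as integers over one common positive
denominator. We say that $\Phi$ has \emph{precision} $(p,R)$, with $p,R\geq1$, if
these numerators and denominators have modulus at most $2^p$ in the layers before
$\ell$ and at most $R$ in the other layers.

\begin{theorem}\label{thm:main}
Assume \textup{(SC)} and fix $L$ and $r$. There is $C=C(L,r)$ such that, for every
$\delta\in(0,1]$, there are a constant $C_\delta$ and a deterministic algorithm
with the following property. Given $\varepsilon\in(0,1]$ and
$\Phi,\Psi\in\nn(L,r)$ of input dimension $d$, width at most $w$, and precision
$(p,R)$, it computes each of the integrals
\[
  \int_{[0,1]^d}\real_\Phi\,dx,\qquad
  \int_{[0,1]^d}\real_\Phi\real_\Psi\,dx,\qquad
  \int_{[0,1]^d}\nabla\real_\Phi\cdot\nabla\real_\Psi\,dx
\]
to error $\varepsilon$ at cost at most
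$C_\delta\,2^{Cp/\delta}(dwR)^C\varepsilon^{-\delta}$.
\end{theorem}
\begin{proof}
In this proof, constants depend on $L$ and $r$, and \emph{polynomial} means
bounded by $(2^pdwR)^C$. By positive homogeneity of $\sigma$, we can clear the
denominators layer by layer. This multiplies each realization by a known positive
integer. All parameters are now polynomially bounded integers, and those before
layer $\ell$ are bounded by $2^{Lp}$.

\emph{Reduction to volumes.}
Let $z_\nu$ be the preactivation of a hidden neuron $\nu$. We have
$\sigma(z_\nu)=\one[z_\nu>0]\,z_\nu$ and, almost everywhere,
$\nabla\sigma(z_\nu)=\one[z_\nu>0]\,\nabla z_\nu$. Expanding along the paths of
the networks writes each integrand as a sum of polynomially many terms. Each term
is a polynomially bounded integer, times at most two coordinates $x_a$, times at
most $2L$ indicators $\one[z_\nu>0]$. We replace each factor $x_a$ by
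$\int_0^1\one[x_a-x'>0]\,dx'$ with a new variable $x'$. It remains to integrate
products of at most $2L+2$ indicators.

\emph{The sparse layers.}
Let the family $(g_j)$ consist of all coordinate functions and of the outputs of
all neurons before the distinguished layer, in either network. By (A1), each such
neuron has boundedly many ancestors, and each variable reaches boundedly many such
neurons. For a fixed activation pattern of the ancestors, the preactivations of
the neuron and of its ancestors are affine functions. We take the zero sets of the
nonconstant ones, over all patterns, as the hyperplanes of the neuron. The family
is then $\kappa$-sparse for some $\kappa=\kappa(L,r)$, with integer coefficients
bounded by $K=2^{Cp}$. Call a function \emph{admissible} if it is a combination of
$1$ and the $g_j$ with polynomially bounded integer coefficients. The functions
$x_a-x'$ and all preactivations up to and including layer $\ell$ are admissible.

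\emph{The later layers.}
Let $\nu$ lie behind layer $\ell$. By (A2), $z_\nu=F(S_1,\ldots,S_r)$, where the
$S_i$ are admissible and $F$ is a ReLU network with $r$ inputs, bounded depth, and
width at most $w$. The vector $(S_i)$ takes values in an integer box of polynomial
size. An arrangement of $m$ hyperplanes in $\R^r$ has $\cO(m^r)$ faces. Start with
the facets of the box. Layer by layer, add the zero sets of the nonconstant affine
pieces of all preactivations of $F$, including its output. After boundedly many
rounds, we have polynomially many hyperplanes with polynomially bounded integer
coefficients, and $F$ has constant sign on each relatively open face.

Triangulate this subdivision of the box without new vertices. Within the box,
$\{F>0\}$ is then a disjoint union of polynomially many relatively open simplices.
Each is described by at most $r+1$ conditions of the form $f>0$ or $f=0$ with
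affine $f$. Since $r$ is fixed, these functions can be found at polynomial cost,
and Cramer's rule gives them polynomially bounded integer coefficients. Using
$\one[f=0]=1-\one[f>0]-\one[-f>0]$, we write $\one[z_\nu>0]$ as a signed sum of
polynomially many products of at most $r+1$ indicators $\one[S>0]$ with admissible
$S$.

Each of the three integrals is thus a combination of polynomially many volumes,
with polynomially bounded coefficients. After enlarging $\kappa$ and adding trivial
conditions $1>0$, these volumes have the form in Lemma~\ref{lem:volume}. Apply that
lemma with $\varepsilon$ divided by a polynomial.
\end{proof}

\begin{remark}[Pooling and variational losses]
A convolutional ReLU network with fixed depth, kernel size, and number of channels
satisfies (A1). It may be followed by one dense hidden layer of any width, or by
global pooling and a dense network of fixed depth. Average pooling over $d$
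positions only enlarges $R$ to $\cO(d)$. The theorem also evaluates the deep Ritz
energy $\int(\frac12|\nabla\real_\Phi|^2-\real_\Psi\real_\Phi)\,dx$ with a source
term $\Psi\in\nn(L,r)$.
\end{remark}

\begin{corollary}\label{cor:rate}
Assume \textup{(SC)}, and fix $L$, $r$, and a finite set $\theta\subset\Q$. With
$C=C(L,r)$ as above, for every integer $\alpha\geq1$ there are a constant
$C_\alpha$ and a deterministic algorithm $\mathcal A_\alpha$ with the following
property. Let $\Phi\in\nn(L,r)$ have parameters in $\theta$, and let
$N\geq C_\alpha(dw)^C$. Then $\mathcal A_\alpha(\Phi,N)$ costs at most $N$, and
\[
  \Bigl|\mathcal A_\alpha(\Phi,N)-\int_{[0,1]^d}\real_\Phi\,dx\Bigr|
  \leq\Bigl(\frac{C_\alpha(dw)^C}{N}\Bigr)^\alpha.
\]
The same holds for the other two integrals in Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
The precision $(p,R)$ depends only on $\theta$, and we may take $C$ to be an
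integer. With $\delta=1/\alpha$ and $\varepsilon=2^{-\alpha s}$,
Theorem~\ref{thm:main} bounds the cost by $C'(dw)^C2^s$, where $C'$ is an integer
that depends only on $L,r,\theta,\alpha$. Choose the largest integer $s\geq0$ for
which this is at most $N/2$. Then $2^{-s}<4C'(dw)^C/N$. For sufficiently large
$C_\alpha\geq4C'$, such an $s$ exists and can be found at cost $N/2$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We encode formulas by networks with three hidden layers, following the idea
of~\cite{FGZ25}. The variant below recovers the exact count and shows which layers
are dense.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If the conclusion of Theorem~\ref{thm:main} holds for the first
integral and $L=r=4$, then \textup{(SC)} holds.
\item[(ii)] If, for $L=r=4$ and every fixed precision, the factor
$\varepsilon^{-\delta}$ can be replaced by
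$\exp(\cO(\log^{1-\gamma}(1/\varepsilon)))$ for some $\gamma\in(0,1)$, then the
cost in \textup{(SC)} can be replaced by $2^{\cO(n^{1-\gamma})}$.
\item[(iii)] Consider the networks with three hidden layers and
$0\leq\real_\Phi\leq1$ in which $\bW_1$ has at most two nonzero entries per row and
column. Suppose there is $\delta<1$ such that, for every finite parameter set
$\theta\subset\Q$, they can be integrated to error $\varepsilon$ at cost
$\poly(dw)\,\varepsilon^{-\delta}$. Then, for some $\gamma>0$, the satisfying
assignments of a CNF formula with $n$ variables and $m$ clauses of arbitrary width
can be counted at cost $(2-\gamma)^n\poly(n+m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\varphi$ be a CNF formula with $n$ variables and no repeated literal within a
clause, and let $k\geq8$ be an integer. The first hidden layer assigns to the two
literals of variable $a$ the values $y_a^\pm:=\sigma(\pm k(x_a-1/2))$. The second
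computes $t_a:=\sigma(2-y_a^+-y_a^-)$ and, for each clause $c$, the value
$\pi_c:=\sigma(1-\sum_{y\in c}y)$. The third gives the output
\[
  \real_\varphi:=\sigma\Bigl(1-\sum_at_a-\sum_c\pi_c\Bigr)\in[0,1].
\]
The output vanishes unless all $t_a<1$, that is, unless $k|x_a-1/2|>1$ for all
$a$. At such points, $\pi_c=0$ if the assignment $(\one[x_a>1/2])_a$ satisfies
$c$, and $\pi_c=1$ otherwise. By symmetry of the $2^n$ subcubes,
\[
  \int\real_\varphi\,dx=\#\mathrm{SAT}(\varphi)\,I_n,\qquad
  I_n:=2^{-n}\int\real_\emptyset\,dx\geq\Bigl(\frac12-\frac2k\Bigr)^n.
\]
Here $\real_\emptyset$ belongs to the formula without clauses, and the inequality
holds because $t_a=0$ for $|x_a-1/2|\geq2/k$. Compute both integrals to error
$\varepsilon:=(1/2-2/k)^n/16$. Since $\real_\varphi\leq\real_\emptyset$, their
quotient times $2^n$ gives the count with error at most
$4\varepsilon/I_n\leq1/4$, and rounding recovers it exactly.

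For (iii), choose $k$ so large that $(1/2-2/k)^{-\delta}<2$. For (i) and (ii),
take $k=8$ and a formula as in (SC). Replace the occurrences of each variable by
distinct copies, linked by a cycle of implications. This preserves the count and
leaves $\cO(n)$ variables, each with at most three occurrences. The network then
lies in $\nn(4,4)$, with $\ell=3$, and $\log(1/\varepsilon)=\cO(n)$.
\end{proof}

By (i), quadrature of every order at polynomial cost on the classes $\nn(L,r)$ is
equivalent to subexponential counting. The conclusion of (ii) would contradict the
Satisfiability Hypothesis of Stearns and Hunt, which is consistent with the new
algorithms~\cite{SH}. The conclusion of (iii) would contradict the unbounded-width
form of the Strong Exponential Time Hypothesis, which to our knowledge remains
open. Under these two hypotheses, the cost in Theorem~\ref{thm:main} cannot be made
polylogarithmic in $1/\varepsilon$, and a second dense hidden layer limits the
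order to at most one.

\end{document}
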